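\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\L}{\mathbb L}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of local asymptotic normality for shape and periodicity in a degenerate diffusion}
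\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holbach proved that a degenerate diffusion driven by a noisy periodic signal is locally asymptotically normal, jointly in the shape $\theta$ and the periodicity $T$ of the signal, with local scales $n^{-1/2}$ and $n^{-3/2}$. We give a short proof of this theorem. After time is rescaled to the unit interval, one application of the mean value inequality linearizes the signal in both parameters. The information is obtained from the ergodic theorem for the grid chain, and the limit law of the score from a bounded exponential martingale. The argument needs no H\"older condition, no second derivatives, no transition densities and no linear independence assumption.
\end{abstract}

{\small\noindent\textbf{Keywords:} local asymptotic normality, periodic signal, degenerate diffusion, Harris recurrence}

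\section{The model and the problem}\label{sect:intro}

Let $W$ be an $M$-dimensional Brownian motion, and consider the system
\begin{equation}\label{eq:SDE}
\begin{split}
dX_t&=f(X_t,Y_t)\,dt+dZ_t,\\
dY_t&=g(X_t,Y_t)\,dt,\\
dZ_t&=[S_{(\theta,T)}(t)+b(Z_t)]\,dt+\sigma(Z_t)\,dW_t,
\end{split}
\end{equation}
where $X$ and $Z$ have $N$ components and $Y$ has $L$ components. The external variable $Z$ is a noisy version of a deterministic signal. It acts directly on $X$, and through $X$ on the internal variable $Y$. Stochastic Hodgkin--Huxley neurons and driven chains of rotors are of this form \cite[Examples 1.1 and 1.2]{Hol19}. The signal is
\[
S_{(\theta,T)}(t)=S_\theta(t/T)
\]
with a $1$-periodic function $S_\theta$. Both the shape parameter $\theta\in\Theta\subset\R^D$ and the periodicity $T>0$ are unknown.

The main theorem of Holbach \cite[Theorem 2.3]{Hol19} states that continuous observation of \eqref{eq:SDE} on $[0,n]$, $n\to\infty$, yields Local Asymptotic Normality (LAN) in $(\theta,T)$. Its proof uses a strong law for a Markov chain of path segments, a functional martingale limit theorem, a representation theorem for the limit, and three separate estimates for the error made in linearizing the signal. Our purpose is to prove the theorem without these.

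\begin{framed}
\noindent\textbf{Result.} Suppose that \eqref{eq:SDE} is uniquely solvable, that $Z$ is uniformly elliptic with a positive Harris recurrent grid chain, and that the signal is continuously differentiable in $(\theta,T)$ in the $\L^2_{\mathrm{loc}}$ sense. Then LAN holds with the local scale, the score and the Fisher information of \cite{Hol19}.
\end{framed}

\noindent The precise statement is Theorem \ref{thm:LAN}. The main observation is that changing $T$ by $O(n^{-3/2})$ changes the phase $t/T$ by only $O(n^{-1/2})$ on all of $[0,n]$. Such a change is negligible in mean square for \emph{every} periodic, locally square integrable function. Applying this to the derivative of the signal handles shape and periodicity together.

\section{Main result and applications}\label{sect:results}

We write $p=(\theta,T)$ and $a=\sigma\sigma^\top$. Vectors carry the Euclidean norm and matrices the Frobenius norm, both denoted by $\abs{\,\cdot\,}$. We write $\norm{\,\cdot\,}_{[0,t]}$ for the norm of $\L^2([0,t])$, and omit the subscript if $t=1$. The assumptions are labelled as in \cite{Hol19}, which explains the gap in the numbering.

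\begin{itemize}
\item[\textbf{(A0)}] \textbf{Setting:} The sets $U\subset\R^{N+L}$, $U'\subset\R^N$ and $\Theta\subset\R^D$ are $\sigma$-compact, closed and open, respectively. The functions $f,g$ on $U$ and $b,\sigma$ on $U'$ are locally Lipschitz, and each $S_\theta$ is continuous and $1$-periodic.
\item[\textbf{(A1)}] \textbf{Solvability:} For each parameter and each starting point in $U\times U'$, the system \eqref{eq:SDE} has a unique strong solution on $[0,\infty)$ with values in $U\times U'$.
\item[\textbf{(A2')}] \textbf{Ellipticity:} There is $\sigma_0>0$ such that all eigenvalues of $a(z)$, $z\in U'$, are at least $\sigma_0$.
\end{itemize}

As the unique solution of its own equation, $Z$ is a Markov process. Its transition kernels satisfy $Q^p_{s+T,t+T}=Q^p_{s,t}$, so the \emph{grid chain} $(Z_{kT})_{k\in\N_0}$ is time-homogeneous.

\begin{itemize}
\item[\textbf{(A4)}] \textbf{Recurrence:} For each $p$, the grid chain is positive Harris recurrent. Its invariant probability is denoted by $\mu^p$.
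\end{itemize}

Fix a starting point. From now on $(X,Y,Z)$ is the canonical process on $C([0,\infty);U\times U')$, $(\cF_t)$ is its right-continuous natural filtration, and $\P^p$ is the law of the solution of \eqref{eq:SDE}. By L\'evy's characterization,
\begin{equation}\label{eq:BM}
B^p_t:=\int_0^t a^{-1/2}(Z_s)\,\big(dZ_s-[S_p(s)+b(Z_s)]\,ds\big)
\end{equation}
is an $N$-dimensional Brownian motion under $\P^p$. On the signal we impose the following.

\begin{itemize}
\item[\textbf{(S1')}] \textbf{First derivatives:} $S_\theta(s)$ is $C^1$ in $s$ for fixed $\theta$ and $C^1$ in $\theta$ for fixed $s$. The functions $\partial_{\theta_i}S_\theta$ are locally square integrable.
\item[\textbf{(S2)}] \textbf{Differentiability:} For each $t$, the map $p\mapsto S_p\in\L^2([0,t];\R^N)$ is differentiable, with derivative $\dot S_p:=(\partial_{\theta_1}S_p,\dots,\partial_{\theta_D}S_p,\partial_TS_p)$.
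\item[\textbf{(S3)}] \textbf{Continuity:} For each $t$, the map $p\mapsto\dot S_p\in\L^2([0,t];\R^{N\times(D+1)})$ is continuous.
\end{itemize}

Define a $1$-periodic $N\times(D+1)$ matrix function and two diagonal matrices of size $D+1$ by
\begin{gather*}
V_\theta:=(\partial_{\theta_1}S_\theta,\dots,\partial_{\theta_D}S_\theta,S_\theta'),\\
K_T(x):=\diag(1,\dots,1,-x/T^2),\qquad
\delta_n:=\diag(n^{-1/2},\dots,n^{-1/2},n^{-3/2}).
\end{gather*}
With $A_p(u):=\int\mu^p(dz)\int Q^p_{0,uT}(z,dz')\,a^{-1}(z')$, put
\begin{equation}\label{eq:Fisher}
J_p:=\int_0^1V_\theta(u)^\top A_p(u)V_\theta(u)\,du,
\qquad
\cI_p:=\int_0^1K_T(x)\,J_p\,K_T(x)\,dx.
\end{equation}

\begin{thm}[Local Asymptotic Normality]\label{thm:LAN}
Assume (A0), (A1), (A2'), (A4), (S1'), (S2) and (S3). Let $p=(\theta,T)\in\Theta\times(0,\infty)$, and define the score
\[
\cS^p_n:=\delta_n\int_0^n\big(a^{-1/2}(Z_s)\dot S_p(s)\big)^\top dB^p_s.
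\]
For every bounded sequence $(h_n)\subset\R^{D+1}$, as $n\to\infty$,
\begin{equation}\label{eq:LAN}
\log\frac{d\P^{p+\delta_nh_n}|_{\cF_n}}{d\P^p|_{\cF_n}}
=h_n^\top\cS^p_n-\frac12h_n^\top\cI_ph_n+o_{\P^p}(1),
\end{equation}
and the law of $\cS^p_n$ under $\P^p$ converges weakly to $\mathcal N(0,\cI_p)$. The matrix $\cI_p$ is invertible if and only if $\partial_{\theta_1}S_\theta,\dots,\partial_{\theta_D}S_\theta$ are linearly independent in $\L^2([0,1];\R^N)$ and $S_\theta$ is not constant.
\end{thm}

\begin{remark}\label{rem:full}
1.) Theorem \ref{thm:LAN} contains \cite[Theorem 2.3]{Hol19}. Indeed, the integration over $x$ in \eqref{eq:Fisher} leaves the upper left $D\times D$ block of $J_p$ unchanged, multiplies the mixed entries by $-1/(2T^2)$, and multiplies the last diagonal entry by $1/(3T^4)$. This gives the Fisher information found there. All our hypotheses are assumed there, together with the following ones, which we do not use: an upper bound on $a$ in (A2), transition densities (A3), $S_\theta\in C^2$ in (S1), a H\"older condition (S4) on $T\mapsto\partial_{\theta_i}S_{(\theta,T)}$, and linear independence (S5) of all columns of $V_\theta$.

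2.) The theorem also holds when only $Z$ is observed, with (A1) required for the equation of $Z$ alone. For the proof, delete $X$ and $Y$ from Section \ref{sect:observe}; they do not occur afterwards. This gives \cite[Theorem 3.7]{Hol19}.
\end{remark}

\begin{example}
1.) Suppose that $(\theta,s)\mapsto S_\theta(s)$ is $C^1$, and $1$-periodic in $s$. Then $(p,s)\mapsto\dot S_p(s)$ is uniformly continuous on compact sets, so (S1'), (S2) and (S3) hold.

2.) In particular we may take an unknown phase, $S_\theta(s)=\phi(s+\theta)$, with a non-constant $1$-periodic $\phi\in C^1(\R;\R^N)$. Here $\partial_\theta S_\theta=S_\theta'$, so (S5) fails. All four entries of $J_p$ equal some $\kappa>0$, and LAN holds with $\det\cI_p=\kappa^2/(12T^4)>0$.
\end{example}

\section{Proofs and supplementary remarks}\label{sect:proofs}

Besides elementary It\^o calculus, we use three textbook results.
\begin{itemize}
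\item \emph{Girsanov's theorem} \cite[Theorem 3.5.1 and Corollary 3.5.13]{KS}. If $B$ is a Brownian motion and $w$ is bounded and progressive, then $\exp(\int_0^tw^\top dB-\frac12\int_0^t\abs{w}^2ds)$ is a martingale. Under the measure whose density is its value at time $t$, the process $B-\int_0^\cdot w\,ds$ is a Brownian motion on $[0,t]$.
\item \emph{The Yamada--Watanabe theorem} \cite[Proposition 5.3.20]{KS}. Pathwise uniqueness implies uniqueness in law.
\item \emph{The ergodic theorem} \cite[Theorem 17.1.7]{MT}. If $(\zeta_k)$ is a positive Harris recurrent chain with invariant probability $\mu$ and $F$ is bounded and measurable, then $m^{-1}\sum_{k<m}F(\zeta_k)\to\int F\,d\mu$ almost surely, for every starting point.
\end{itemize}
The hypotheses of Theorem \ref{thm:LAN} are in force throughout.

\subsection{The likelihood ratio}\label{sect:observe}

The following formula is standard and is also the starting point of \cite{Hol19}. We include a proof because \eqref{eq:SDE} is degenerate and only locally Lipschitz.

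\begin{prop}\label{prop:likelihood}
For parameters $p,q$, let $w(s):=a^{-1/2}(Z_s)(S_q-S_p)(s)$. Then $\P^p$-almost surely
\[
\log\frac{d\P^q|_{\cF_t}}{d\P^p|_{\cF_t}}=\Lambda_t:=\int_0^tw^\top dB^p-\frac12\int_0^t\abs{w}^2ds.
\]
\end{prop}

\begin{proof}
By \eqref{eq:BM}, the canonical process under $\P^p$ solves \eqref{eq:SDE} with $a^{1/2}$ in place of $\sigma$, driven by $B^p$. Call this system $(*)_p$. Since $a^{1/2}$ is locally Lipschitz by (A0) and (A2'), Gronwall's lemma gives pathwise uniqueness on bounded time intervals, first for $Z$ and then for the ordinary differential equation solved by $(X-Z,Y)$. Hence uniqueness in law holds for $(*)_p$, and likewise for $(*)_q$.

The process $w$ is bounded, and
\[
S_p\,ds+a^{1/2}(Z)\,dB^p=S_q\,ds+a^{1/2}(Z)\,(dB^p-w\,ds).
\]
The first two lines of \eqref{eq:SDE} contain no parameter. By Girsanov's theorem, the canonical process therefore solves $(*)_q$ on $[0,t+1]$ under $e^{\Lambda_{t+1}}\P^p$. So this measure agrees with $\P^q$ on $\cF_t$, where its density is $e^{\Lambda_t}$ by the martingale property.
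\end{proof}

\subsection{Local Asymptotic Normality}\label{sect:LAN}

For a signal in white noise, LAN for the periodicity at rate $n^{-3/2}$ goes back to Ibragimov and Khasminskii \cite{IK}, and Golubev \cite{Gol} treated an unknown shape. In that model, where the observed information is deterministic, Serra \cite[Proposition 5]{Ser} gives a joint expansion in frequency and shape for shapes with one square integrable derivative. For one-dimensional diffusions, H\"opfner and Kutoyants proved LAN for the shape \cite{HK1} and for the periodicity \cite{HK3}, using their strong law for path segments \cite{HK2}. In \cite{HK4} they estimate the frequency of a known $C^1$ signal. Holbach obtained the joint result, first in dimension one \cite{Hol18} and then for \eqref{eq:SDE} \cite{Hol19}. In both papers the two parameters are joined by means of the H\"older condition; see \cite[Remark 2.6]{Hol18}.

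From these works on diffusions we take two ideas: cutting time into periods, and using ellipticity to bound the remainder by a deterministic quantity. The other devices are classical. Lemma \ref{lem:phase} adapts the usual proof that translations are continuous in $\L^2$, Lemma \ref{lem:LLN} uses Doob's decomposition, and step 3 below is the exponential method for martingale central limit theorems (see \cite[Chapter VIII]{JS}) in its easiest case.

By the chain rule, $\dot S_{(\theta,T)}(s)=V_\theta(s/T)K_T(s)$. Substituting $s=nx$ gives, for every parameter,
\begin{equation}\label{eq:scaling}
\sqrt n\,\dot S_{(\theta,T)}(nx)\,\delta_n=V_\theta(nx/T)\,K_T(x),\qquad x\in[0,1].
\end{equation}
On the right, $n$ appears only in the frequency of a periodic function. The first lemma lets us perturb this frequency, and the second lets us average over the oscillation.

\begin{lem}\label{lem:phase}
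Let $v,v_1,v_2,\dots$ be $1$-periodic, locally square integrable matrix functions. Then
\begin{equation}\label{eq:dilation}
\norm{v(\lambda\,\cdot)}^2\le2\norm{v}^2\quad\text{for all }\lambda\ge1.
\end{equation}
If $\norm{v_n-v}\to0$, and $\lambda_n,\lambda_n'\ge1$ satisfy $\lambda_n'-\lambda_n\to0$, then $\norm{v_n(\lambda_n'\,\cdot)-v(\lambda_n\,\cdot)}\to0$.
\end{lem}

\begin{proof}
The interval $[0,\lambda]$ is covered by at most $2\lambda$ periods, which gives \eqref{eq:dilation}. Hence, for any continuous $1$-periodic $\phi$,
\[
\norm{v_n(\lambda_n'\,\cdot)-v(\lambda_n\,\cdot)}
\le\sqrt2\norm{v_n-\phi}+\norm{\phi(\lambda_n'\,\cdot)-\phi(\lambda_n\,\cdot)}+\sqrt2\norm{\phi-v}.
\]
Since $\phi$ is uniformly continuous, the right side tends to $2\sqrt2\norm{v-\phi}$. This can be made arbitrarily small, because such $\phi$ are dense in $\L^2([0,1])$.
\end{proof}

We now fix $p=(\theta,T)$ and omit it from $\P^p$, $B^p$, $Q^p$, $\mu^p$, $A_p$, $J_p$, $\cI_p$ and $\cS_n^p$. Put
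\[
G(s):=V_\theta(s/T)^\top a^{-1}(Z_s)\,V_\theta(s/T),\qquad c:=\sigma_0^{-1}\norm{V_\theta}^2.
\]
By (A2') we have $\abs{G(s)}\le\sigma_0^{-1}\abs{V_\theta(s/T)}^2$, so \eqref{eq:dilation} yields
\begin{equation}\label{eq:bound}
\int_0^1\abs{G(nx)}dx\le2c\quad\text{for }n\ge T.
\end{equation}

\begin{lem}\label{lem:LLN}
For every continuous $\psi\colon[0,1]\to\R$,
\[
\int_0^1\psi(x)\,G(nx)\,dx\xrightarrow{n\to\infty}J\int_0^1\psi(x)\,dx\quad\text{in }\L^1(\P).
\]
\end{lem}

\begin{proof}
Let $\xi_k:=\int_0^1G((k+u)T)\,du$ and $\cH_k:=\sigma(Z_s:s\le kT)$. Then $\xi_k$ is $\cH_{k+1}$-measurable and $\abs{\xi_k}\le c$. The Markov property and periodicity give
\[
\E[\xi_k\mid\cH_k]=F(Z_{kT}),\qquad
F(z):=\int_0^1V_\theta(u)^\top\big(Q_{0,uT}\,a^{-1}\big)(z)\,V_\theta(u)\,du.
\]
Here $\abs F\le c$, and $\int F\,d\mu=J$ by \eqref{eq:Fisher}. The martingale differences $\xi_k-F(Z_{kT})$ are orthogonal, so the average of the first $m$ of them has second moment at most $4c^2/m$. Together with the ergodic theorem for the grid chain and bounded convergence, this shows that $m^{-1}\sum_{k<m}\xi_k\to J$ in $\L^1(\P)$.

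For $y\in(0,1]$ and $m=\lfloor ny/T\rfloor$, the integral $\int_0^yG(nx)\,dx$ differs from $(T/n)\sum_{k<m}\xi_k$ by at most $cT/n$. It therefore tends to $yJ$ in $\L^1(\P)$. This is the asserted convergence for $\psi=1_{[0,y]}$. It extends to step functions by linearity, and to their uniform limits by \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LAN}]
Let $p_n:=p+\delta_nh_n$. We consider only $n\ge2T$ so large that the segment from $p$ to $p_n$ lies in $\Theta\times(0,2T)$.

\medskip
1.) \emph{The signal.} We show that $r_n:=S_{p_n}-S_p-\dot S_p\delta_nh_n$ satisfies
\begin{equation}\label{eq:linear}
\norm{r_n}_{[0,n]}\to0.
\end{equation}
By (S2) and (S3), the map $q\mapsto S_q$ is $C^1$ with values in $\L^2([0,n];\R^N)$. The mean value inequality thus provides a point $(\theta_n,T_n)$ of the segment such that
\begin{equation}\label{eq:MVT}
\begin{split}
\norm{r_n}_{[0,n]}
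&\le\abs{h_n}\,\big\|(\dot S_{(\theta_n,T_n)}-\dot S_p)\,\delta_n\big\|_{[0,n]}\\
&=\abs{h_n}\,\big\|V_{\theta_n}(n\,\cdot/T_n)\,K_{T_n}-V_\theta(n\,\cdot/T)\,K_T\big\|,
\end{split}
\end{equation}
where the equality is \eqref{eq:scaling}. On the period $[1,2]$ the diagonal entries of $K_1$ have modulus at least $1$, so by (S3)
\[
\norm{V_{\theta_n}-V_\theta}\le\big\|\dot S_{(\theta_n,1)}-\dot S_{(\theta,1)}\big\|_{[0,2]}\to0.
\]
Moreover $n/T_n-n/T=O(n^{-1/2})$. By Lemma \ref{lem:phase}, the two periodic factors in \eqref{eq:MVT} are bounded in $\L^2([0,1])$ and their difference tends to $0$ there. As $K_{T_n}\to K_T$ uniformly on $[0,1]$, we obtain \eqref{eq:linear}.

\medskip
2.) \emph{The information.} Let $H_n(s):=a^{-1/2}(Z_s)\dot S_p(s)\delta_n$, so that $\cS_n=\int_0^nH_n^\top dB$. By \eqref{eq:scaling} and Lemma \ref{lem:LLN}, applied to each entry,
\[
\cI_n:=\int_0^nH_n^\top H_n\,ds=\int_0^1K_T(x)\,G(nx)\,K_T(x)\,dx\longrightarrow\cI\quad\text{in }\L^1(\P).
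\]
By \eqref{eq:bound}, $\abs{\cI_n}\le C$ for a deterministic constant $C$ that does not depend on $n$.

\medskip
3.) \emph{The score.} For $h\in\R^{D+1}$, the martingale $R_t:=\int_0^t(H_nh)^\top dB$, $t\le n$, has bracket at most $C\abs h^2$. Hence the local martingale $\exp(iR+\frac12\langle R\rangle)$ is bounded, and
\[
\E\exp\big(ih^\top\cS_n+\tfrac12h^\top\cI_nh\big)=1.
\]
Multiplying by $e^{-h^\top\cI h/2}$ and subtracting $\E\,e^{ih^\top\cS_n}$, we get
\[
\abs{e^{-h^\top\cI h/2}-\E\,e^{ih^\top\cS_n}}\le\E\abs{e^{h^\top(\cI_n-\cI)h/2}-1}\to0
\]
by step 2 and bounded convergence. Thus $\cS_n$ converges in law to $\mathcal N(0,\cI)$.

\medskip
4.) \emph{The expansion.} For $q=p_n$, the integrand in Proposition \ref{prop:likelihood} is $w=H_nh_n+e_n$ with $e_n:=a^{-1/2}(Z)\,r_n$. The log-likelihood ratio therefore equals
\[
h_n^\top\cS_n-\frac12h_n^\top\cI_nh_n+\int_0^ne_n^\top dB-\int_0^ne_n^\top\big(H_nh_n+\tfrac12e_n\big)\,ds.
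\]
By (A2'), $\norm{e_n}_{[0,n]}$ is at most the deterministic number $\eps_n:=\sigma_0^{-1/2}\norm{r_n}_{[0,n]}$, which tends to $0$ by \eqref{eq:linear}. The stochastic integral has second moment at most $\eps_n^2$. By the Cauchy--Schwarz inequality, the last integral has modulus at most $\eps_n(\sqrt C\abs{h_n}+\eps_n/2)$. With step 2 this proves \eqref{eq:LAN}, and the remainder even tends to $0$ in $\L^1(\P)$.

\medskip
5.) \emph{Invertibility.} For $h=(\eta_1,\dots,\eta_D,\tau)^\top$, definition \eqref{eq:Fisher} reads
\[
h^\top\cI h=\int_0^1\!\!\int_0^1\Big|A(u)^{1/2}\Big(\sum_{i=1}^D\eta_i\,\partial_{\theta_i}S_\theta(u)-\frac{x\tau}{T^2}\,S_\theta'(u)\Big)\Big|^2du\,dx.
\]
Each $A(u)$ is positive definite, being an average of positive definite matrices, and the inner parenthesis is affine in $x$. So $h^\top\cI h=0$ exactly when both $\sum_i\eta_i\partial_{\theta_i}S_\theta$ and $\tau S_\theta'$ vanish almost everywhere. This is the stated criterion.
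\end{proof}

\begin{remark}
The proof compares with that of \cite{Hol19} as follows.

1.) There, $r_n$ is split into a shape term, a mixed term and a periodicity term. These are estimated by (S3), by the H\"older condition and by a second order Taylor expansion, respectively. Here $r_n$ is not split, and \eqref{eq:MVT} with Lemma \ref{lem:phase} replaces all three estimates.

2.) There, the limit of $\cI_n$ rests on Harris recurrence of the $C([0,T];U')$-valued chain of path segments, on the description of its invariant law and on its strong law, all quoted from \cite{HK2}. In Lemma \ref{lem:LLN}, one conditional expectation reduces the question to the grid chain, whose recurrence is the hypothesis.

3.) There, the score is embedded in a process that converges in Skorohod space, and the limit is represented as a Brownian integral under an invertibility assumption. Step 3 uses only the deterministic bound on $\cI_n$ and its convergence.
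\end{remark}

\begin{thebibliography}{99}

\bibitem{Gol} G.~Golubev: Estimating the period of a signal of unknown shape corrupted by white noise. \emph{Problems Inform. Transmission} 24 (1988).

\bibitem{Hol18} S.~Holbach: Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion. \emph{Stat. Inference Stoch. Process.}, doi:10.1007/s11203-017-9157-5; arXiv:1610.04093.

\bibitem{Hol19} S.~Holbach: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. \emph{Electron. J. Stat.} 13 (2019), 4884--4915. Statement numbers refer to the preprint arXiv:1903.03440.

\bibitem{HK1} R.~H\"opfner, Yu.~Kutoyants: On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion. \emph{Statist. Decisions} 27 (2009), 309--326.

\bibitem{HK2} R.~H\"opfner, Yu.~Kutoyants: Estimating discontinuous periodic signals in a time inhomogeneous diffusion. \emph{Stat. Inference Stoch. Process.} 13 (2010), 193--230.

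\bibitem{HK3} R.~H\"opfner, Yu.~Kutoyants: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. \emph{Math. Methods Statist.} 20 (2011), 58--74.

\bibitem{HK4} R.~H\"opfner, Yu.~Kutoyants: On frequency estimation of periodic ergodic diffusion process. arXiv:1108.5314 (2011).

\bibitem{IK} I.~A.~Ibragimov, R.~Z.~Khasminskii: \emph{Statistical Estimation}. Springer, 1981.

\bibitem{JS} J.~Jacod, A.~N.~Shiryaev: \emph{Limit Theorems for Stochastic Processes}. 2nd edition, Springer, 2003.

\bibitem{KS} I.~Karatzas, S.~E.~Shreve: \emph{Brownian Motion and Stochastic Calculus}. 2nd edition, Springer, 1991.

\bibitem{MT} S.~P.~Meyn, R.~L.~Tweedie: \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Ser} P.~Serra: A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821 (2026).

\end{thebibliography}

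\end{document}
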